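\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\nY}{\tilde Y}
\newcommand{\ny}{\tilde y}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vd}{\mathsf{VD}}
\newcommand{\pairs}{\mathsf{Pairs}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Poi}{\mathrm{Poi}}
\DeclareMathOperator{\sign}{sign}

\title{When Learning with Label Noise is Cheaper\\ than Learning the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

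\begin{abstract}
We determine how many samples are needed to learn a $K$-class classifier, up to the names of the classes, when its labels pass through an unknown transition matrix. The only assumption on the matrix is that its rows are $\gamma$ apart in total variation. For realizable classes of $e^d$ hypotheses and error $\eps$, the minimax sample complexity is
\[
\Theta\bigg(\frac1\eps\bigg[\frac{d}{\gamma^2}+\frac{K\sqrt d}{\gamma^2}+\frac{K^{4/3}d^{1/3}}{\gamma^{4/3}}\bigg]\bigg),
\]
with universal constants and no logarithmic gap. In particular, the classifier can be learned from polynomially fewer samples than the order $K^2$ needed to estimate the matrix. Maximizing an empirical $f$-divergence does not achieve this saving. A paired form of the variational Total Variation objective does. When the best hypothesis has clean error $\eta$, we show that error of order $\eta/\gamma$ is the best possible, and we determine the sample complexity above that level up to a factor $\log^3K$.
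\end{abstract}

\section{Introduction}

A learner that receives noisy labels has two options. It can estimate the noise transition matrix $T$ and correct for it \cite{natarajan,patrini}, or it can use an objective that does not involve $T$ \cite{dmi,peer,weiliu}. Wei and Liu \cite{weiliu} take the second route. They maximize
\begin{equation}\label{eq:fmi}
D_f\big(\tilde P_{h\times\nY}\,\|\,\tilde Q_{h\times\nY}\big),
\end{equation}
the $f$-divergence between the joint law of the prediction $h(X)$ and the noisy label $\nY$, and the product of its marginals. They prove that uniform off-diagonal noise only rescales the Total Variation (TV) version of this objective. The scale factor, $1-\sum_je_j$ in their notation, is the TV distance between any two rows of $T$.

The appeal of such objectives is that they avoid the errors made in estimating $T$, which has about $K^2$ free entries for $K$ classes. A population identity cannot tell us whether this cost has been avoided or has moved into the estimation of the objective. We therefore ask: \emph{how many samples does it cost not to know the noise, and is that fewer than it would cost to learn the noise?}

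We answer this question for arbitrary class-conditional noise. We keep the TV distance $\gamma$ between rows as the measure of label quality and assume nothing else about $T$. The matrix may be singular, and the correct label need not be the most likely one. Our contributions are the following.
\begin{itemize}
\item We find the minimax sample complexity in the realizable case up to universal constants (Theorem~\ref{thm:main}). With the other parameters fixed, it is of order $K^{4/3}$. Not knowing $T$ costs only a constant factor exactly when the logarithm of the number of hypotheses is at least of order $K^2$.
\item We show that the empirical version of \eqref{eq:fmi} can fail with $K^2/16$ samples (Proposition~\ref{prop:plugin}). We give a learner, built on the variational form of TV, that attains the optimal rate without knowing $T$ or $\gamma$ (Theorem~\ref{thm:upper}).
\item The same learner tolerates a clean error $\eta$ of the best hypothesis up to order $\eps\gamma$, beyond which learning is impossible (Theorem~\ref{thm:agn}). Its sample complexity rises from $K^{4/3}$ to $K^2$ over this range and is optimal throughout, up to $\log^3K$.
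\end{itemize}

\subsection{Related works}

Learning under random label flips goes back to Angluin and Laird \cite{angluin}. Loss correction handles a known invertible $T$ \cite{natarajan,patrini}. De Juan et al.\ \cite{dejuan} recently gave finite-sample guarantees for estimating the entries of a diagonally dominant $T$. Bakshi and Maity \cite{bakshi} show that the Bayes classifier is not identifiable under general unknown noise. Zhu et al.\ \cite{bliss} show that ignoring the noise is nearly minimax optimal in a model that measures how well the noisy posterior preserves the best label. Separation of the rows gives no such preservation.

Among objectives that do not use $T$, peer loss \cite{peer} and the $f$-divergence objectives of \cite{weiliu,novello} are robust to particular noise families. The determinant objective of \cite{dmi} is robust to every invertible $T$. The KL case of \eqref{eq:fmi} is Goppa's maximum mutual information rule, whose analysis by types pays for $K^2$ parameters \cite{ck}. We know of no earlier sample bound that is $o(K^2)$ under row separation alone, and of no matching lower bound in $K$.

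Our tools come from distribution testing. The bracket in our rate equals the cost of testing closeness of two distributions on $K^2$ symbols with error probability $e^{-d}$ \cite{cdvv,dgkpp}. The terms involving $\eta$ have the form found for tolerant testing by Canonne et al.\ \cite{cjkl}. Closest to our upper bound is the work of Gerber, Han and Polyanskiy \cite{ghp}, who analyze the comparison of empirical counts for one pair of distributions. Our Lemma~\ref{lem:critic} is a fixed-sample version of their Proposition~4. In learning, a wrong classifier may confuse the classes along an arbitrary graph, and there may be too little data to test any one pair of rows. The new step is to pool these weak comparisons without loss. Our lower bounds embed three known devices into a learning problem: random signs \cite{paninski}, masking by heavy symbols \cite{cdvv,dk}, and moment matching \cite{wuyang,cjkl}.

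\section{Learning with an unknown transition matrix}

Let $(X,Y)$ have an unknown law on $\mathcal X\times[K]$. The noisy label $\nY\in[K]$ is independent of $X$ given $Y$, and its law given $Y=a$ is the row $T_a$ of an unknown stochastic matrix. The learner sees independent copies of $(X,\nY)$ and knows a class $\HH$ of classifiers $\mathcal X\to[K]$. We write $\TV(p,q)=\frac12\|p-q\|_1$. Logarithms are natural, and $c,C$ denote positive universal constants.

\begin{definition}
An instance is \emph{$(\gamma,\eta)$-admissible} if $\TV(T_a,T_b)\ge\gamma$ for all $a\ne b$, and some $h^*\in\HH$ has $\P(h^*(X)\ne Y)\le\eta$. The case $\eta=0$ is called \emph{realizable}.
\end{definition}

Some separation is needed, since the noisy labels do not distinguish two classes with equal rows. For binary noise one can take $\gamma=1-e_+-e_-$. For sparse noise, which flips labels within disjoint pairs at rates $e_1,e_2$, one can take $\gamma=1-e_1-e_2$. We make no assumption on the class proportions.

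Renaming the classes and permuting the rows of $T$ leaves the data unchanged. The objective \eqref{eq:fmi} also ignores the names of the predictions. We therefore measure error by
\[
\err(h):=\min_{\pi\in S_K}\P\big(\pi(h(X))\ne Y\big).
\]
If names are wanted, $O(K\log K/\eps)$ clean examples suffice to select a permutation with error $O(\eps)$ for a classifier with $\err(h)\le\eps$, whatever the size of $\HH$.

\subsection{The sample complexity}

Let $n^*=n^*(K,M,\gamma,\eps,\eta)$ be the least sample size with the following property. For every class of at most $M$ classifiers, some learner returns $\hat h$ with $\err(\hat h)\le\eps$, with probability at least $9/10$, on every $(\gamma,\eta)$-admissible instance. The learner may be randomized, and $\hat h$ need not belong to $\HH$. Define
\[
\Phi(t):=\frac{t}{\gamma^2}+\frac{K\sqrt t}{\gamma^2}+\frac{K^{4/3}t^{1/3}}{\gamma^{4/3}},
\qquad \rho:=\frac{\eta}{\eps\gamma^2}.
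\]

\begin{theorem}\label{thm:main}
Let $K,M\ge2$, $0<\eps,\gamma\le1/100$ and $0\le\eta\le c\eps\gamma$. Then
\[
\frac c\eps\bigg[\Phi(\log M)+K^2\Big(\frac{\rho}{\log K}+\frac{\rho^2}{\log^3K}\Big)\bigg]
\le n^*\le
\frac C\eps\Big[\Phi(\log M)+K^2(\rho+\rho^2)\Big].
\]
In particular, $n^*=\Theta(\Phi(\log M)/\eps)$ in the realizable case.
\end{theorem}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:agn} below. All proofs are in the Appendix.

For comparison, estimating a distribution on $K$ symbols to TV accuracy $\gamma$ takes order $K/\gamma^2$ draws \cite{hjw}. Estimating all the rows of $T$ thus takes at least order $K^2/\gamma^2$ samples, even if the clean labels are revealed. Separation does not help, since $\frac23I+\frac13T'$ has rows $1/3$ apart for every stochastic $T'$. For fixed $\eps,\gamma$ and $\log M=o(K^2)$, the realizable problem is solved with $o(K^2)$ samples.

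\subsection{How good is the empirical $D_f$?}

In the realizable case, $h^*$ maximizes \eqref{eq:fmi} for every $f$ and $T$, by the data processing inequality. It is natural to replace $\tilde P$ by the empirical joint law and $\tilde Q$ by the product of its marginals. This plug-in rule does not achieve the saving above.

\begin{proposition}\label{prop:plugin}
Let $f:[0,\infty)\to\mathbb R$ be convex and not affine on $[0,4]$. For every even $K\ge4$ there is a $(1/2,0)$-admissible instance with $|\HH|=2$ and the following property. If $K\log^2K\le n\le K^2/16$, the maximizer of the plug-in $D_f$ on $n$ samples has error $1-1/K$, with probability tending to one as $K\to\infty$.
\end{proposition}

This covers TV, KL, Jensen--Shannon, Pearson $\chi^2$ and squared Hellinger. The cause is that a sparse empirical table is far from a product even when prediction and label are independent. We next construct a statistic that has no such bias.

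\section{Variational difference on paired samples}

Suppose for the moment that $Y=h^*(X)$. Take two examples $(x_i,\ny_i)$ and $(x_j,\ny_j)$ that a candidate $h$ puts in the same class, and let $a,b$ be their true classes. The variational form of TV gives
\[
\sup_{|g|\le1/2}\E\big[g(\ny_i)-g(\ny_j)\mid x_i,x_j\big]=\TV(T_a,T_b),
\qquad g^*=\tfrac12\sign(T_a-T_b).
\]
If $a=b$, the expectation is zero for \emph{every} critic $g$, however poorly it was trained. If $a\ne b$, a critic that is only slightly aligned with $g^*$ already gives a positive expectation. So we let each challenger $h'\in\HH$ name pairs that it claims $h$ has wrongly merged, and train critics for them on separate data.

Split the data into a \emph{test sample} $\{(x_i,\ny_i)\}_{i=1}^n$ and a \emph{reference sample} of size $2n$. Call two test indices $i,j$ an \emph{$(h,h')$-pair} if $h(x_i)=h(x_j)$ and $h'(x_i)\ne h'(x_j)$. Let $\pairs(h,h')$ be the largest number of disjoint $(h,h')$-pairs.

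\begin{algorithm}[ht]
\caption{Learning with paired TV critics}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} the two samples, $\HH$, $\eps$, $\delta$, $\eta$. Set
\[
t=\log\frac{6|\HH|}{\delta},\qquad N=\Big\lfloor\frac{\eps n}{32}\Big\rfloor,\qquad m=\Big\lfloor\frac N{2K}\Big\rfloor,\qquad \tau=\frac{256\eta}{\eps}+4\sqrt{\frac tN}.
\]
\STATE \textbf{Bags.} For each $h'\in\HH$ and $a\in[K]$, cut the reference points with $h'(x)=a$, in index order, into bags of exactly $m$ points, and discard the remainder. Among the test points with $h'(x)=a$, the first bag serves the first $m$, the second bag serves the next $m$, and so on while bags last. For a served index $i$, let $c_i^{h'}(y)$ count the noisy label $y$ in its bag.
\STATE \textbf{Scores.} For each $(h,h')$, choose $N$ disjoint $(h,h')$-pairs of indices served under $h'$. Use a fixed rule that depends only on the test features and the set of served indices. Put
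\[
g_{ij}(y)=\tfrac12\sign\big(c_i^{h'}(y)-c_j^{h'}(y)\big),\qquad
\vd(h,h')=\frac1N\sum_{(i,j)}\big[g_{ij}(\ny_i)-g_{ij}(\ny_j)\big],
\]
where $\sign(0)=0$. If $N$ such pairs do not exist, put $\vd(h,h')=0$.
\STATE \textbf{Accept} $h$ if $\max_{h'}\vd(h,h')\le\tau$.
\STATE \textbf{Output} an accepted $\hat h$ such that $\pairs(h,\hat h)<2N$ for every accepted $h$. If there is none, output any member of $\HH$.
\end{algorithmic}
\end{algorithm}

Step 4 removes classifiers that merge true classes, and Step 5 removes those that split them. The analysis starts with a single critic. For $x\ge0$ let
\[
A(x):=\frac{2mx^2}{K+\sqrt{6mK}+2mx}.
\]

\begin{lemma}\label{lem:critic}
Let $U,V$ be the count vectors of independent samples of size $m$ from distributions $p,q$ on $[K]$. Let $Z=\frac12\sum_y(p_y-q_y)\sign(U_y-V_y)$. Then, for a universal $C_0$ and all real $\lambda$,
\[
\E Z\ge A(\TV(p,q)),\qquad \E e^{\lambda(Z-\E Z)}\le e^{C_0\lambda^2/m}.
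\]
\end{lemma}

Each bag is shared by up to $m$ critics, in a pattern that depends on $h$. This sharing inflates the variance bound by a factor $m$, which the factor $1/m$ in Lemma~\ref{lem:critic} cancels. The score therefore concentrates like an average of $N$ independent bounded variables, whichever classes $h$ confuses.

\begin{theorem}\label{thm:upper}
Let $0<\eps,\gamma,\delta\le1$, $\eta\le c\eps\gamma$ and $t=\log(6|\HH|/\delta)$. Suppose that
\[
n\ge\frac C\eps\Big[\Phi(t)+K^2(\rho+\rho^2)\Big].
\]
Then on every $(\gamma,\eta)$-admissible instance, Algorithm~\ref{alg} returns $\hat h\in\HH$ with $\err(\hat h)\le\eps$, with probability at least $1-\delta$.
\end{theorem}

The tolerance to $\eta$ also lets us treat infinite classes, under the usual measurability conditions.

\begin{corollary}\label{cor:nat}
If $\HH$ has Natarajan dimension $d\ge1$, the guarantee of Theorem~\ref{thm:upper} is attainable from $4n$ samples, with other universal constants and $t=d\log(2K^2n)+\log(12/\delta)$.
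\end{corollary}

A class of size $2^d$ has Natarajan dimension at most $d$. By the lower bounds below, Corollary~\ref{cor:nat} is therefore optimal up to logarithmic factors.

\section{When knowing the noise helps}

\subsection{How many samples are necessary?}

The dependence on $K$ in Theorem~\ref{thm:upper} is necessary, even for matrices that meet the usual qualitative assumptions on label noise.

\begin{theorem}\label{thm:lower}
For $K,M\ge2$ and $0<\eps,\gamma\le1/100$, we have $n^*(K,M,\gamma,\eps,0)\ge c\,\Phi(\log M)/\eps$. This remains true if $T$ is promised to be invertible, with each diagonal entry at least $1/3$ and strictly the largest in its row.
\end{theorem}

The hard matrices resemble sparse noise at a high rate. The two labels of a pair of classes are almost fully confused, and the classes differ only in how their other errors are spread. A learner that knows $T$ can read this difference at no extra cost.

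\begin{corollary}\label{cor:known}
In the setting of Theorem~\ref{thm:lower}, the minimax sample complexity for a learner that is given $T$ is $\Theta(\log M/(\eps\gamma^2))$. Not knowing $T$ multiplies it by
\[
\Theta\bigg(1+\frac{K}{\sqrt{\log M}}+\Big(\frac{\gamma K^2}{\log M}\Big)^{2/3}\bigg),
\]
which is bounded if and only if $\log M=\Omega(K^2)$.
\end{corollary}

\subsection{Impact of misspecification}

When $\eta>0$, the few examples on which $h^*$ errs can make the noisy labels appear to depend on a wrong hypothesis.

\begin{theorem}\label{thm:agn}
Let $K,M\ge2$ and $0<\eps,\gamma\le1/100$.
\begin{enumerate}
\item[(I)] If $\eta\le\eps\gamma$, then $n^*\ge\dfrac{cK^2}{\eps}\Big(\dfrac{\rho}{\log K}+\dfrac{\rho^2}{\log^3K}\Big)$.
\item[(II)] If $K\ge6$ and $\eta\ge96\eps\gamma$, then $n^*=\infty$.
\end{enumerate}
\end{theorem}

For example, fix $M,\eps,\gamma$ and let $\eta=K^{-\alpha}$ with $\alpha>0$. Then $n^*=K^{\max\{4/3,\,2-\alpha\}}$ up to logarithmic factors. Misspecification is free up to $\eta\approx K^{-2/3}$. At constant $\eta$, the polynomial saving over estimating $T$ disappears for every learner.

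\section{Conclusion}

With separated rows as the only assumption on the noise, realizable learning costs order $K^{4/3}$ samples, while estimating the noise costs order $K^2$. The variational form of TV attains the optimal rate when it is applied to pairs within a predicted class. Our results are statistical: Algorithm~\ref{alg} compares all pairs of hypotheses, and we do not claim an efficient implementation for large classes. In the misspecified case, a gap of at most $\log^3K$ remains.

\appendix
\section{Proofs}

\subsection{Standard facts}

Besides the Chernoff and Hoeffding bounds, we use the following results.

\begin{itemize}
\item[(F1)] If $\E e^{\zeta^2/v}\le2$, then $\E e^{\lambda(\zeta-\E\zeta)}\le e^{Cv\lambda^2}$ for all real $\lambda$ \cite[Proposition~2.5.2 and Lemma~2.6.8]{vershynin}.
\item[(F2)] A multinomial vector is negatively associated. So are its negative and any union of independent negatively associated families. For such a family, $\E\prod F_e\le\prod\E F_e$ whenever the $F_e\ge0$ depend on disjoint coordinates and are all nondecreasing or all nonincreasing \cite{na}.
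\item[(F3)] Let $F_e\ge0$ be functions of independent random elements, each of which enters at most $m$ of the functions. Then $\E\prod F_e\le\prod(\E F_e^m)^{1/m}$ \cite{finner}.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:critic}: a single critic}

Write $\Delta_y=|p_y-q_y|$ and $\sigma_y=p_y+q_y$. Coordinates with $\Delta_y=0$ contribute nothing. By symmetry, it suffices to prove the one-coordinate bounds when $p_y>q_y$.

\paragraph{Mean.} The variable $D=U_y-V_y$ is a sum of $m$ independent variables that equal $1$ with probability $p_y(1-q_y)$, equal $-1$ with the smaller probability $q_y(1-p_y)$, and are zero otherwise. Reversing all signs shows that $\omega_k:=\P(D=k)-\P(D=-k)\ge0$ for $k\ge1$. H\"older's inequality gives
\[
\E D=\sum_kk\omega_k\le\Big(\sum_k\omega_k\Big)^{2/3}\Big(\sum_kk^3\omega_k\Big)^{1/3}=(\E\sign D)^{2/3}(\E D^3)^{1/3}.
\]
Here $\E D=m\Delta_y$, and expanding the cube gives $\E D^3\le m\Delta_y(1+3m\sigma_y+m^2\Delta_y^2)$. Hence
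\[
\E\sign D\ge\frac{m\Delta_y}{1+\sqrt{3m\sigma_y}+m\Delta_y}.
\]
Let $x=\TV(p,q)$. Then $\sum_y\Delta_y=2x$ and $\sum_y\sqrt{3m\sigma_y}\le\sqrt{6mK}$. By Cauchy--Schwarz,
\[
\E Z\ge\frac12\sum_y\frac{m\Delta_y^2}{1+\sqrt{3m\sigma_y}+m\Delta_y}\ge\frac{m(2x)^2}{2(K+\sqrt{6mK}+2mx)}=A(x).
\]

\paragraph{Concentration.} The $y$-th term of $Z$ is $\Delta_y/2-\zeta_y$, where $0\le\zeta_y\le\Delta_y$ and $\zeta_y=0$ unless $D\le0$. Moreover,
\[
\P(D\le0)\le\inf_{s>0}e^{mp_y(e^{-s}-1)+mq_y(e^s-1)}=e^{-m(\sqrt{p_y}-\sqrt{q_y})^2}\le e^{-m\Delta_y^2/(2\sigma_y)}.
\]
So $\E e^{m\zeta_y^2/(2\sigma_y)}\le2$. By (F1), the centered $y$-th term has moment generating function at most $e^{C\lambda^2\sigma_y/m}$.

The family $(U_y,-V_y)_{y\in[K]}$ is negatively associated. The terms with $p_y>q_y$ are nondecreasing functions of disjoint coordinates, and those with $p_y<q_y$ are nonincreasing. Apply (F2) to each group and combine the two by Cauchy--Schwarz. Since $\sum_y\sigma_y=2$, the claim follows. \qed

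\subsection{Main result: Proof of Theorem~\ref{thm:upper}}

We have $t\ge1$ and $K\log K=O(K^{4/3})$. For large $C$, the hypothesis therefore implies
\[
N\ge4t+2K+K\log K,\qquad n\le64N/\eps,\qquad m\ge N/(4K).
\]
Let $p_x$ be the law of $\nY$ given $X=x$. For each $a$ with $\P(h^*(X)=a)>0$, let $q_a$ be the law of $\nY$ given $h^*(X)=a$. Put
\[
u(x)=\P(Y\ne h^*(X)\mid X=x),\qquad \bar u_a=\E[u(X)\mid h^*(X)=a],\qquad w(x)=u(x)+\bar u_{h^*(x)}.
\]
For $a=h^*(x)$ we have $\TV(p_x,T_a)\le u(x)$ and $\TV(q_a,T_a)\le\bar u_a$. Thus
\begin{equation}\label{eq:w}
\TV(p_x,q_a)\le w(x),\qquad \TV(q_a,T_a)\le w(x).
\end{equation}
Write $w_i=w(x_i)$ and $W=\sum_{i\le n}w_i$. We will exclude six events, each of probability at most $\delta/6$.

\paragraph{Step 1: three properties of the features.}
Since $0\le w\le2$ and $\E w\le2\eta$, we have $\E e^{w/2}\le e^{2\eta}$. Except with probability $e^{-t}$, it follows that $W\le4\eta n+2t$, and so
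\begin{equation}\label{eq:W}
W/N+\sqrt{2t/N}\le\tau.
\end{equation}

For $B\subseteq[K]$, let $n_B$ and $r_B$ count the test and reference points with $h^*(x)\in B$. If this event has probability $p$, then $\E2^{n_B-r_B}=(1+p)^n(1-p/2)^{2n}\le1$. By Markov's inequality and a union bound, $\max_B(n_B-r_B)\le K+2t$ except with probability $e^{-t}$. Each class discards fewer than $m$ reference points. Hence
\begin{equation}\label{eq:served}
\#\{\text{test points not served under }h^*\}\le Km+K+2t\le N.
\end{equation}

Consider all $h,h'\in\HH$ and maps $\varphi:[K]\to[K]$ with $\P(\varphi(h(X))\ne h'(X))>\eps/4$. Except with probability $|\HH|^2K^Ke^{-\eps n/32}\le\delta/6$, every such triple has more than $\eps n/8$ disagreements on the test sample. After we delete a maximum family of disjoint $(h,h')$-pairs, $h'$ is a function of $h$ on the remaining test points. Since $4N\le\eps n/8$, we obtain
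\begin{equation}\label{eq:gen}
\pairs(h,h')<2N\quad\Longrightarrow\quad\min_\varphi\P\big(\varphi(h(X))\ne h'(X)\big)\le\eps/4.
\end{equation}

\paragraph{Step 2: $h^*$ is accepted.}
Fix $h'$, and condition on the reference sample and the test features. If $\vd(h^*,h')$ is not zero by default, its summands are independent and lie in $[-1,1]$. The two points of a pair have the same $h^*$-value. By \eqref{eq:w}, the summand for $(i,j)$ has mean at most $\TV(p_{x_i},p_{x_j})\le w_i+w_j$. Hoeffding's inequality gives $\vd(h^*,h')\le W/N+\sqrt{2t/N}$ except with probability $e^{-t}$. A union bound over $h'$, together with \eqref{eq:W}, shows that $h^*$ is accepted.

\paragraph{Step 3: every accepted $h$ has $\pairs(h,h^*)<2N$.}
Fix $h$. Condition on the test features and on the $h^*$-values of the reference features. This determines the pairs chosen for $(h,h^*)$; suppose that they exist. The bags under $h^*$ are now independent, and a bag of class $a$ holds $m$ independent labels drawn from $q_a$. For a chosen pair with $h^*(x_i)=a\ne b=h^*(x_j)$, let
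\[
Z_{ij}=\sum_y\big(q_a(y)-q_b(y)\big)g_{ij}(y).
\]
By \eqref{eq:w}, $\TV(q_a,q_b)\ge\gamma-w_i-w_j$. The function $A$ has the form $x^2/(x+x_0)$ with $x_0>0$, so it is increasing and $1$-Lipschitz. Lemma~\ref{lem:critic} thus gives $\E Z_{ij}\ge A(\gamma)-w_i-w_j$.

The pairs are disjoint, so each bag enters at most $m$ of the $Z_{ij}$. By (F3) and Lemma~\ref{lem:critic},
\[
\E\exp\Big(\lambda\sum_{(i,j)}(Z_{ij}-\E Z_{ij})\Big)\le\prod_{(i,j)}\Big(e^{C_0(m\lambda)^2/m}\Big)^{1/m}=e^{C_0N\lambda^2}.
\]
Except with probability $e^{-t}$, it follows that
\[
\frac1N\sum_{(i,j)}Z_{ij}\ge A(\gamma)-\frac WN-2\sqrt{\frac{C_0t}N}.
\]
Now condition on the bags as well. By \eqref{eq:w}, the summand of $\vd(h,h^*)$ for $(i,j)$ has mean at least $Z_{ij}-w_i-w_j$. Apply Hoeffding's inequality, with failure probability $e^{-t}$, and take union bounds over $h$ for both deviations. Using \eqref{eq:W}, we get a universal $C_1$ such that
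\[
\vd(h,h^*)\ge A(\gamma)-C_1\tau
\]
for every $h$ whose $N$ pairs exist.

Since $m\ge N/(4K)$, we have $A(\gamma)\ge\frac18\min\{\gamma,\ \sqrt N\gamma^2/K,\ N\gamma^2/K^2\}$. The table lists the condition under which each of these three quantities exceeds a large constant multiple of each part of $\tau$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
 & \gamma & \sqrt N\gamma^2/K & N\gamma^2/K^2\\\hline
\sqrt{t/N} & N\gtrsim t/\gamma^2 & N\gtrsim K\sqrt t/\gamma^2 & N\gtrsim K^{4/3}t^{1/3}/\gamma^{4/3}\\
\eta/\eps & \eps\gamma\gtrsim\eta & N\gtrsim K^2\rho^2 & N\gtrsim K^2\rho
\end{array}
\]
All six hold when $C$ is large and $c$ is small. Hence $A(\gamma)>(C_1+1)\tau$. If $\pairs(h,h^*)\ge2N$, then \eqref{eq:served} leaves at least $N$ disjoint served pairs, and $h$ is rejected.

\paragraph{Step 4: the output.}
By Steps 2 and 3, $h^*$ is an eligible output. Every eligible $\hat h$ satisfies $\pairs(\hat h,h^*)<2N$ and $\pairs(h^*,\hat h)<2N$. By \eqref{eq:gen}, there are maps $\varphi,\psi$ such that $\varphi(\hat h(X))=h^*(X)$ and $\psi(h^*(X))=\hat h(X)$ hold together with probability at least $1-\eps/2$. On that event $\hat h(X)$ lies in $\{a:\psi(\varphi(a))=a\}$. The map $\varphi$ is injective on this set, so its restriction extends to a permutation. Therefore $\err(\hat h)\le\eps/2+\eta\le\eps$. \qed

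\subsection{Proof of Corollary~\ref{cor:nat}: infinite classes}

Set aside $n$ feature vectors, and let $\HH_0$ contain one member of $\HH$ for each labeling that $\HH$ induces on them. By Natarajan's lemma, $\HH$ induces at most $(K^2\ell)^d$ labelings on $\ell$ points \cite[Lemma~29.4]{ssbd}. Put $\eta'=8t/n$. By the double sampling bound \cite{behw}, the probability that the $n$ points miss some set $\{h\ne h^*\}$ of mass above $\eta'$ is at most $2(2K^2n)^d2^{-\eta'n/2}\le\delta/2$. Outside this event, the instance is $(\gamma,\eta+\eta')$-admissible for $\HH_0$.

Apply Theorem~\ref{thm:upper} to $\HH_0$ with confidence parameter $\delta/2$. To check its hypotheses, suppose $\eps n\ge C'\Phi(t)$ and put $\rho'=\eta'/(\eps\gamma^2)$. Then $\rho'\le8/C'$ and $K^2\rho'\le8\Phi(t)^2/(\eps n)\le8\eps n/C'^2$. So the extra error $\eta'$ is absorbed when $C'$ is large. \qed

\subsection{The hard instances}\label{app:hard}

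Let $d=\log M$, $L=\max\{1,\lfloor K/6\rfloor\}$ and $\theta=48\gamma\le1/2$. Give $2L$ elements of $[K]$ the \emph{main} names $(j,s)$, for $j\in[L]$ and $s\in\{\pm1\}$. Define
\[
\mathcal X=\{\bot\}\cup\big([L]\times\{\pm1\}^M\big),\qquad h_i(j,x)=(j,x_i),\qquad \HH=\{h_1,\dots,h_M\}.
\]
All the $h_i$ send $\bot$ to one fixed class, which is not main unless $K=2$. This is also the clean label of $\bot$. Any row of $T$ that we do not specify is the point mass on its own label.

\paragraph{Decoding.} Draw $x$ uniformly and $j$ independently from a fixed law. For $i\ne i'$, no function of $h_i$ agrees with $h_{i'}$ with probability above $1/2$. So any classifier is, up to permutation, within error $1/8$ of at most one $h_i$. We call that $i$ its decoded index.

Suppose a test recovers $i\in[M]$ with probability at least $3/4$ under each of the laws $P_1,\dots,P_M$. For any law $P_0$, data processing gives Fano's inequality in the form
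\begin{equation}\label{eq:fano}
\max_i\KL(P_i\|P_0)\ge\KL\big(\mathrm{Ber}(3/4)\,\|\,\mathrm{Ber}(1/M)\big)\ge d/6.
\end{equation}

\paragraph{Weights.} For the rest of this subsection let $K\ge6$. Give $4L$ non-main labels the names $\langle y,\sigma\rangle$, for $y\in[2L]$ and $\sigma\in\{\pm1\}$. A \emph{cell} is a pair $(j,y)$, so there are $2L^2$ cells. Each cell has weights $u_{jy},v_{jy}\ge0$, and each $y$ has an index $i(y)\in[M]$.

Define a finite measure $\Lambda$ on pairs of a feature and a noisy label. The point $\bot$, with its own label, has weight $L^2/\eps$. At the feature $(j,x)$, the weights are $2^{-M}$ times the following:
\[
16L\ \text{ on each of }(j,1),(j,-1);\qquad u_{jy}\ \text{ on }\langle y,x_{i(y)}\rangle;\qquad v_{jy}\ \text{ on }\langle y,-x_{i(y)}\rangle.
\]
The law of $(X,\nY)$ is $\Lambda$ divided by its total mass $|\Lambda|$.

Call the weights \emph{regular} if $\sum_y(u_{jy}+v_{jy})\le16L$ for every $j$. In that case each block $j$ has weight in $[32L,48L]$, and $L^2/\eps\le|\Lambda|\le2L^2/\eps$. The law of $X$ then dominates $16\eps$ times the uniform law on $[L]\times\{\pm1\}^M$. Consequently, if $\P(h_i(X)\ne Y)\le\eps$ and $\err(\hat h)\le\eps$, the decoded index of $\hat h$ under the uniform law is $i$.

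Our priors draw the weights independently across cells and satisfy
\begin{equation}\label{eq:prior}
\E(u+v)\le4,\qquad u+v\le K^{3/4}.
\end{equation}
By the Chernoff bound, regularity fails with probability at most $L\exp(-8L/(3K^{3/4}))$. This is at most $0.05$ for $K\ge K_0$, where $K_0$ is a large universal constant.

\paragraph{Separation across blocks.} For regular weights, every row that we specify in block $j$ will put mass at least $1/3$ on the labels $(j,\pm1)$, split equally, and no mass on other main labels. Such a row is at distance at least $1/3$ from the rows of other blocks and from every point mass. We will therefore only check separation within blocks.

\paragraph{Poisson sampling.} Let $P_i$ be the law of a Poisson process with intensity $\lambda\Lambda$, averaged over the prior for hypothesis $i$. In cell $(j,y)$, count the points with $\sigma=x_{i(y)}$ and those with $\sigma=-x_{i(y)}$. Given the weights, these counts have law $\Poi(\lambda u_{jy})\otimes\Poi(\lambda v_{jy})$. Under $P_i$ the cells are independent. Given all cell counts, the law of the process does not depend on the weights.

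\begin{lemma}\label{lem:red}
Suppose that under hypothesis $i$, with prior probability at least $0.9$, the weights are regular, the instance is admissible, and $\P(h_i(X)\ne Y)\le\eps$. Suppose a learner using $n\le\lambda L^2/(10\eps)$ samples succeeds on each such instance with probability at least $0.89$. Then the learner yields a test that recovers $i$ under $P_i$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
The number of points is Poisson with mean at least $10n$, so it is below $n$ with probability at most $0.02$. Given that number and the weights, the points in random order are independent draws from $\Lambda/|\Lambda|$. Run the learner on the first $n$ and decode its output. The total failure probability is at most $0.1+0.02+0.11<1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: the realizable lower bound}

We bound $n^*$ below by each of the three terms of $\Phi(d)/\eps$. Throughout, $Y=h_i(X)$ under hypothesis $i$.

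\paragraph{First term.} Let $X=\bot$ with probability $1-8\eps$. Otherwise let $X=(1,x)$ with $x$ uniform. The two labels $(1,\pm1)$ are exchanged with probability $(1-\gamma)/2$. This instance is admissible, and error at most $\eps$ allows decoding. Let $P_0$ be the sample law in which these two noisy labels are instead chosen by a fair coin whenever $X\ne\bot$. The KL divergence of $n$ samples from $P_0$ is at most $8\eps\gamma^2n$. By \eqref{eq:fano}, $n\ge d/(48\eps\gamma^2)$.

If $K<K_0$, this term dominates the other two up to a constant. Assume from now on that $K\ge K_0$. Use Section~\ref{app:hard} with $i(y)=i$ for all $y$. The law of $\nY$ given $X=(j,x)$ then depends only on $(j,x_i)$, and we take it as the row $T_{(j,x_i)}$. For regular weights,
\begin{equation}\label{eq:sep}
\TV\big(T_{(j,1)},T_{(j,-1)}\big)\ge\frac1{48L}\sum_y|u_{jy}-v_{jy}|.
\end{equation}
Now let $P_0$ be the law of the process after both weights of each cell are replaced by their average. It does not depend on $i$. The divergence $\KL(P_i\|P_0)$ equals $2L^2$ times the divergence for the counts of one cell.

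\paragraph{Second term.} Let $(u,v)$ be $(1+\theta,1-\theta)$ or $(1-\theta,1+\theta)$ with equal probability, and call such a cell \emph{light}. The distance in \eqref{eq:sep} is at least $2\gamma$. Let $F$ be the law of the two counts of a light cell, and let $F_0=\Poi(\lambda)^{\otimes2}$. We use the identity
\begin{equation}\label{eq:poi}
\sum_{r\ge0}\frac{\Poi(r;\mu)\Poi(r;\mu')}{\Poi(r;\mu_0)}=\exp\frac{(\mu-\mu_0)(\mu'-\mu_0)}{\mu_0}.
\end{equation}
It gives $1+\chi^2(F\|F_0)=\cosh(2\lambda\theta^2)$, and hence $\KL(F\|F_0)\le2\lambda^2\theta^4$. Take $\lambda=c\sqrt d/(K\gamma^2)$ with $c$ small. Then $\KL(P_i\|P_0)<d/6$. By Lemma~\ref{lem:red} and \eqref{eq:fano},
\[
n^*>\frac{\lambda L^2}{10\eps}\gtrsim\frac{K\sqrt d}{\eps\gamma^2}.
\]

\paragraph{Third term.} If $d>K^2\gamma^4$, the third term is smaller than the second. Otherwise take $\lambda=c_1(d/(K^2\gamma^4))^{1/3}$ with a small constant $c_1\le1/8$. Make each cell \emph{heavy} with probability $\lambda$, meaning $u=v=1/\lambda$, and light otherwise. Since $\lambda\gtrsim K^{-2/3}$, condition \eqref{eq:prior} holds when $K_0$ is large. For regular weights, each block has at most $8\lambda L\le L$ heavy cells. It thus has at least $L$ light cells, and the distance in \eqref{eq:sep} is at least $2\gamma$.

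Let $G=\Poi(1)^{\otimes2}$. The counts of one cell have law $(1-\lambda)F+\lambda G$ under $P_i$, and $(1-\lambda)F_0+\lambda G$ under $P_0$. We have
\[
\frac{F(r,r')}{F_0(r,r')}=\frac{(1+\theta)^r(1-\theta)^{r'}+(1-\theta)^r(1+\theta)^{r'}}2.
\]
This ratio is $1$ when $r+r'\le1$. It is an even polynomial in $\theta$ with constant term $1$, whose coefficients have absolute sum at most $2^{r+r'}$. So it differs from $1$ by at most $\theta^22^{r+r'}$. The $\chi^2$ divergence between the two cell laws is therefore at most
\[
\sum_{r,r'}\frac{(F-F_0)^2}{\lambda G}(r,r')
\le\frac{e^2\theta^4}\lambda\sum_{r+r'\ge2}\frac{(4\lambda^2)^{r+r'}}{r!\,r'!}
=\frac{e^2\theta^4}\lambda\sum_{\ell\ge2}\frac{(8\lambda^2)^\ell}{\ell!}\le64e^2\theta^4\lambda^3.
\]
Thus $\KL(P_i\|P_0)\le CK^2\gamma^4\lambda^3<d/6$ for small $c_1$. As before,
\[
n^*>\frac{\lambda L^2}{10\eps}\gtrsim\frac{K^{4/3}d^{1/3}}{\eps\gamma^{4/3}}.
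\]

\paragraph{The promise on $T$.} The matrix used for the first term already satisfies the promise. In the other two constructions, regular weights give rows that are $2\gamma$ apart. Each diagonal entry is at least $1/3$ and at least every other entry in its row. For all small $\kappa>0$, the matrix $(1-\kappa)T+\kappa I$ therefore has rows $\gamma$ apart and strictly largest diagonal entries. It is also invertible, because its determinant is a nonzero polynomial in $\kappa$. This change moves the law of $n$ samples by at most $n\kappa\le0.01$ in TV. A learner for the promised family thus succeeds on the original instances with probability at least $0.89$, which is all that Lemma~\ref{lem:red} requires. \qed

\subsection{Proof of Corollary~\ref{cor:known}: known noise}

The first-term construction uses a single matrix, so its bound holds when $T$ is known. For the upper bound, maximize the likelihood $\prod_iT_{h(x_i)}(\ny_i)$ over $\HH$. Distinct rows satisfy $\sum_y\sqrt{T_a(y)T_b(y)}\le1-\gamma^2/2$. Apply Markov's inequality to the square root of the likelihood ratio. A classifier with $\P(h(X)\ne Y)>\eps$ then has likelihood at least that of $h^*$ with probability at most $(1-\eps\gamma^2/2)^n$. A union bound shows that $n\ge2\log(10M)/(\eps\gamma^2)$ suffices. The stated ratio follows from Theorem~\ref{thm:main}. \qed

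\subsection{Proof of Theorem~\ref{thm:agn}: misspecification}

\begin{lemma}\label{lem:mom}
Let $\beta\ge2\theta$ and let $R\ge1$ be an integer. There are laws $\nu_{\rm far},\nu_{\rm near}$ on $[-\theta,R^2\beta]$ whose first $R$ moments agree, with the following properties. Under $\nu_{\rm far}$ we have $|\xi|\ge\theta$ almost surely. Under $\nu_{\rm near}$ we have $\xi\ge0$ almost surely and $\E\xi\le5\theta^2/\beta$.
\end{lemma}

\begin{proof}
Interpolate at the nodes $\pm\theta$ and $r^2\beta$ for $1\le r\le R$. Every polynomial $p$ of degree at most $R$ satisfies $p(0)=\sum_z\ell_zp(z)$, where $\ell_z=\prod_{z'\ne z}z'/(z'-z)$. Both $\ell_\theta$ and $\ell_{-\theta}$ are positive. For $z=r^2\beta$,
\[
|\ell_z|=\frac{\theta^2}{z^2-\theta^2}\cdot\frac{2(R!)^2}{(R-r)!\,(R+r)!}\le\frac{8\theta^2}{3z^2}.
\]
The measures $\sum_z(\ell_z)_+\delta_z$ and $\delta_0+\sum_z(\ell_z)_-\delta_z$ have equal moments of orders $0,\dots,R$. Their common mass is at least $1$. Normalize them to get $\nu_{\rm far}$ and $\nu_{\rm near}$, respectively. The mean of $\nu_{\rm near}$ is at most $\frac{8\theta^2}{3\beta}\sum_rr^{-2}\le5\theta^2/\beta$.
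\end{proof}

\paragraph{The instances.} Let $K\ge6$. We use only the hypotheses $i\in\{1,2\}$, and write $i'=3-i$. Set $i(y)=1$ for $y\le L$ and $i(y)=2$ for $y>L$. Take $(u_{jy},v_{jy})=(1+\xi_{jy},1)$. Under hypothesis $i$, call a cell \emph{far} if $i(y)=i$ and \emph{near} otherwise. Suppose that the weights are regular, that $|\xi|\ge\theta$ in far cells, and that $\xi\ge0$ in near cells. Let $r_j\le16L$ be the sum of $\xi_{jy}$ over the near cells of block $j$.

We now specify the clean labels. Reserve $2L$ classes $(j,s)'$, distinct from the main classes and from the class of $\bot$. At the feature $(j,x)$, omitting the factor $2^{-M}$, assign to the class $(j,x_{i'})'$ the following weights: $\xi_{jy}$ on $\langle y,x_{i'}\rangle$ for each near cell, and $r_j/2$ on each of $(j,\pm1)$. Assign all remaining weight to the class $(j,x_i)$. The resulting law of $\nY$ given $(X,Y)$ depends only on $Y$, so it defines $T$. If $r_j=0$, the classes $(j,s)'$ are unused and keep their point-mass rows.

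Within a block, the rows are separated as follows.
\begin{itemize}
\item The two main rows differ on the far cells, by at least $L\theta/(48L)=\gamma$ in TV.
\item The rows of $(j,1)'$ and $(j,-1)'$ are $1/2$ apart.
\item A main row has mass at least $1/48\ge\gamma$ on the labels of far cells, where the rows of $(j,\pm1)'$ have none.
\end{itemize}
Each of these rows has mass at least $1/3$ on $(j,\pm1)$, split equally, as Section~\ref{app:hard} requires. So all rows of $T$ are $\gamma$ apart. Finally,
\begin{equation}\label{eq:opt}
\P(h_i(X)\ne Y)=\frac{2\sum_jr_j}{|\Lambda|}\le\frac{2\eps}{L^2}\sum_jr_j.
\end{equation}

\paragraph{Proof of (II).} Take $\xi=\theta$ in every cell. The weights are regular, and \eqref{eq:opt} is at most $2\eps\theta=96\eps\gamma\le\min\{\eta,\eps\}$. Both hypotheses give admissible instances with the same law of $(X,\nY)$. A successful learner would have decoded index $1$ and decoded index $2$, each with probability at least $9/10$. This is impossible.

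\paragraph{Proof of (I).} Here $\rho\le1/\gamma$. If $K<K_0$ or $\rho\le K^{-2/3}$, the claim follows from Theorem~\ref{thm:lower}, since $n^*$ is nondecreasing in $\eta$. Otherwise set
\[
R=\lceil6\log K\rceil,\qquad \beta=\frac{200\theta^2\eps}{\eta}=\frac{200\cdot48^2}{\rho},\qquad \xi_*=R^2\beta.
\]
Then $\beta\ge2\theta$. Draw $\xi$ from $\nu_{\rm far}$ in far cells and from $\nu_{\rm near}$ in near cells. The two laws have the same mean, which is at most $5\theta/2<2$. Also $\xi_*=O(K^{2/3}\log^2K)$. So \eqref{eq:prior} holds when $K_0$ is large.

The right side of \eqref{eq:opt} has expectation at most $10\eps\theta^2/\beta=\eta/20$. By Markov's inequality it exceeds $\eta$ with probability at most $0.05$. The hypothesis of Lemma~\ref{lem:red} on the prior is therefore satisfied.

Choose $\lambda$ so that $4\lambda\xi_*^2/(1+\xi_*)=R/e^2$. In each cell, only the count with mean $\lambda(1+\xi)$ has different laws under $P_1$ and $P_2$. Let $D$ be the TV distance between these two laws, and put $\omega=\nu_{\rm far}-\nu_{\rm near}$. Apply Cauchy--Schwarz and \eqref{eq:poi} with $\mu_0=\lambda(1+\xi_*)$:
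\[
4D^2\le\iint\exp\Big(\frac{\lambda(\xi-\xi_*)(\xi'-\xi_*)}{1+\xi_*}\Big)\,d\omega(\xi)\,d\omega(\xi')
\le4\sum_{\ell>R}\frac{(R/e^2)^\ell}{\ell!}\le4e^{-R}.
\]
For the second inequality, expand the exponential. The terms of degree at most $R$ vanish. For the others, use $|\xi-\xi_*|\le2\xi_*$ and the fact that $|\omega|$ has mass at most $2$. The last inequality uses $\ell!\ge(\ell/e)^\ell$.

Thus $D\le K^{-3}$, and summing over cells gives $\TV(P_1,P_2)\le1/K<1/2$. No test succeeds with probability $3/4$ under both laws. By Lemma~\ref{lem:red},
\[
n^*>\frac{\lambda L^2}{10\eps}=\frac{L^2}{40e^2\eps}\Big(\frac1{R\beta}+\frac1{R^3\beta^2}\Big)
\gtrsim\frac{K^2}{\eps}\Big(\frac\rho{\log K}+\frac{\rho^2}{\log^3K}\Big).
\]
This proves (I). \qed

\subsection{Proof of Proposition~\ref{prop:plugin}: the plug-in rule}

Let $X=(Y,Z)$, where $Y$ is uniform on $\{1,2\}$ and $Z$ is independent and uniform on $[K]$. Let $\HH$ consist of the two coordinate maps. Let $T_1$ and $T_2$ be uniform on the two halves of $[K]$, and let every other row be the point mass on its own label. This instance is $(1/2,0)$-admissible, and $\err(Z)=1-1/K$.

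Put $\phi(v)=f(0)+(f(v)-f(0))/v$. By convexity $\phi$ is nondecreasing. Since $f$ is not affine on $[0,4]$, we have $\phi(3)<\phi(4)$. With probability tending to one, both empirical frequencies $\hat p_1,\hat p_2$ of $Y$ are at least $1/3$, and all empirical frequencies of $Z$ and of $\nY$ are at most $2/K$. We work on this event.

The noisy label determines $Y$, so the plug-in value for the classifier $Y$ is
\[
\sum_{a=1}^2\big[\hat p_a^2f(1/\hat p_a)+\hat p_a(1-\hat p_a)f(0)\big]=\sum_{a=1}^2\hat p_a\,\phi(1/\hat p_a)\le\phi(3).
\]
For the classifier $Z$, the support of the empirical joint law has mass $q\le4n/K^2\le1/4$ under the product of the empirical marginals. By Jensen's inequality, its plug-in value is at least
\[
qf(1/q)+(1-q)f(0)=\phi(1/q)\ge\phi(4).
\]
The rule therefore selects $Z$. \qed

\end{document}
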